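\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\WW{\mathcal{W}}
\def\MM{\mathcal{M}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\title{On the Arithmetic of the Quadratic Transportation Cost\\ between Uniform Samples in Dimension at Least Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the expected squared $2$-Wasserstein distance between the empirical measures of $n$ and $m$ independent uniform points in $[0,1]^d$, for $d\ge5$. When $m/n\to\lambda\in(0,\infty)$, it is asymptotic to $\beta(\lambda)n^{-2/d}$, where $\beta$ is locally Lipschitz. We prove that $\beta$ has a corner at every positive rational number, and that it is differentiable at every positive irrational number outside $[1/2,2]$. Hence, when one sample is at least twice as large as the other, the limit cost is differentiable exactly at the irrational ratios. Both results follow from structure theorems for nearly optimal Kantorovich potentials.
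\end{abstract}

\noindent AMS: 49Q22, 60D05, 60G55, 90C05.

\section{Introduction}

The Optimal Transport problem of Monge and Kantorovich asks for a coupling of two measures with least total cost \cite{Villani}. For discrete measures it is a linear program, and its solutions have a combinatorial structure. Auricchio and Veneroni \cite{AV} showed that an optimal plan with minimal support, which they call \emph{trim}, splits into two deterministic plans whose atoms have mass at least
\begin{equation}\label{eq:alpha}
\alpha(\mu,\nu)=\min\big\{|\mu(A)-\nu(B)|\;:\;\mu(A)\ne\nu(B)\big\}.
\end{equation}
They deduced a discrete version of the $L^\infty$ estimate of \cite{BJM}. The constant \eqref{eq:alpha} is arithmetic: for uniform measures on $n$ and $m$ points it equals $1/\mathrm{lcm}(n,m)$. The sparsity bounds of \cite{HS} involve $\gcd(n,m)$ in a similar way. It is natural to ask whether arithmetic only affects the plans and the worst-case estimates, or whether it is visible in the typical value of the cost.

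The standard model for this question is the random matching problem \cite{AKT}. Let $\mu_n$ and $\nu_m$ be the empirical measures of two independent uniform samples in $[0,1]^d$, and set
\[
\WW(n,m)=\E\,W_2^2(\mu_n,\nu_m).
\]
In dimension two, the leading term was predicted in \cite{CLPS} and established in \cite{AST,AGT}. If $m/n\to\lambda$, it is $(1+1/\lambda)\log n/(4\pi n)$, which is smooth in $\lambda$. In dimension $d\ge3$, the limit of $n^{2/d}\WW(n,n)$ exists \cite{BB,GT}, but no formula for it is known.

In this paper, we show that for $d\ge5$ arithmetic survives in the leading term. The limit
\[
\beta(\lambda)=\lim_{n\to\infty,\ m/n\to\lambda}n^{2/d}\,\WW(n,m)
\]
is a locally Lipschitz function of $\lambda>0$ (Corollary \ref{cor:limit}). It has a corner at \emph{every} rational $\lambda$ (Theorem \ref{th:corner}), and it is differentiable at \emph{every} irrational $\lambda\notin[1/2,2]$ (Theorem \ref{th:smooth}). In particular, $\beta$ is not differentiable on any interval, so no piecewise smooth formula can describe it. We do not settle the dimensions $3$ and $4$, nor the individual irrational ratios in $(1/2,2)$. The picture resembles Mather's theorem on the minimal action of twist maps \cite{Mather}.

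The reason is a dichotomy for the potentials. At a rational ratio, small balanced groups of points appear with positive density, and their potentials can be shifted at no cost (Theorem \ref{th:blocks}). At an irrational ratio outside $[1/2,2]$, a local form of \eqref{eq:alpha} and a resampling argument show that nearly optimal potentials, if bounded in mean square, are locally unique (Theorem \ref{th:rigid}).

Both arguments need nearly optimal potentials which are bounded in mean square on the scale of the distance between neighbouring points (Theorem \ref{th:bound}). This is where we use $d\ge5$. The same range appears in the work of Feng \cite{Feng}, who bounds the variance of the matching cost on the torus; we do not use his results. Our estimate builds on the linearization of \cite{CLPS,AST,GHO} and on the geometric idea of \cite{BJM}. We also borrow the lattice method of Topkis \cite{Topkis} and the local modification arguments of percolation theory \cite{BK}.

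\section{Basic Notions on Random Optimal Transport}

In this section we fix the notation and recall the results that we use. We always assume $d\ge5$. We write $c(x,y)=|x-y|^2$, $\la f,\mu\ra=\int f\,d\mu$, $Q=[0,L]^d$, and $N=L^d$. For measures of equal mass, $W_p^p(\mu,\nu)$ is the minimum of $\la|x-y|^p,\pi\ra$ over the plans $\pi$ with marginals $\mu$ and $\nu$.

\begin{definition}
Let $X$ and $Y$ be finite subsets of $\R^d$, whose points we call \emph{sources} and \emph{sinks}. The \emph{slack} of a pair of potentials $\phi:X\to\R$, $\psi:Y\to\R$ is $\sigma(x,y)=c(x,y)-\phi(x)-\psi(y)$. The pair is \emph{admissible} if $\sigma\ge0$, and $x,y$ are \emph{tight} if $\sigma(x,y)=0$. We set
\[
\psi^c(x)=\min_{y\in Y}\,[c(x,y)-\psi(y)].
\]
The \emph{cell} of a sink is the convex set of the points $x\in\R^d$ at which it attains this minimum. The cell of a source is defined symmetrically from $\phi$.
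\end{definition}

By duality, $W_2^2(\mu,\nu)$ is the maximum of $\la\phi,\mu\ra+\la\psi,\nu\ra$ over admissible pairs. Our random points are almost surely in \emph{general position}: the alternating sum of $c$ along a cycle is never zero. In particular, $(x-x')\cdot(y-y')\ne0$ for distinct sources and distinct sinks. The tight pairs then form a forest, and the optimal plan is unique, hence trim.

\begin{theorem}[Theorems 4.1 and 6.2, \cite{GT}]\label{th:GT}
Let $p\ge1$, and let $\mu$ be the counting measure of a Poisson process of intensity one in $Q$, or of $N$ independent uniform points in $Q$. Then $N^{-1}\E\,W_p^p\big(\mu,\frac{\mu(Q)}{N}dx\big)$ has a finite limit as $L\to\infty$.
\end{theorem}

For a Poisson process $X$ of intensity $t$ in $Q$, the Mecke formula \cite[Chapter 4]{LP} reads $\E\sum_{x\in X}g(x;X\setminus x)=t\,\E\int g(x;X)\,dx$. Write $g^{x'}$ for $g$ evaluated on $X\cup\{x'\}$. Applying the formula twice gives, for bounded $g$,
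\begin{multline}\label{eq:iso}
\E\Big(\sum_{x\in X}g(x;X\setminus x)-t\int g\Big)^2\\
=t\,\E\int g^2+t^2\,\E\iint(g^{x'}-g)(x)\,(g^{x}-g)(x')\,dx\,dx'.
\end{multline}

Functions on $Q$ are extended to $\R^d$ by even reflections when we apply the heat semigroup $P_s$ or the Hardy--Littlewood maximal operator $\MM$. On $Q$, the operator $\MM$ is bounded in $L^2$ and of weak type $(1,1)$, uniformly in $L$.

An empirical measure is the average of those obtained by omitting one point. By convexity, $\WW(n,m)$ is therefore non-increasing in each variable. The next elementary example shows that the decrease is uneven.

\begin{example}
We have $\WW(n,n+1)=\WW(n,n)$. Indeed, multiply an optimal plan between $\mu_n$ and $\nu_{n+1}$ by $n$, and append a row with entries $1/(n+1)$. The result is doubly stochastic. By Birkhoff's theorem, the plan is a mixture of matchings in which each sink is omitted with probability $1/(n+1)$, so $\WW(n,n+1)\ge\WW(n,n)$. This identity also holds in the plane, where the leading term is smooth. Hence it does not by itself produce a corner in the limit.
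\end{example}

\section{A Uniform Bound for the Potentials}

Fix $\lambda>0$, and let $t\in[1/2,2]$. Unless stated otherwise, $C$ denotes constants depending only on $d$ and $\lambda$, and $L$ is large. Let $X$ and $Y$ be independent Poisson processes in $Q$ of intensities $t$ and $\lambda$, and set
\[
\mu=\sum_{x\in X}\delta_x,\qquad \nu=\frac t\lambda\sum_{y\in Y}\delta_y.
\]
We relax the mass constraint slightly, so that single points can be added. Declare each sink \emph{elastic} or \emph{rigid} by a fair coin, and let $\nu_e$ be the elastic part of $\nu$. With $\theta=N^{-1/2}$ and $\Lambda=2dL^2$, define
\begin{equation}\label{eq:J}
U=\max_{|\psi|\le\Lambda}J(\psi),\qquad J(\psi)=\la\psi^c,\mu\ra+\la\psi,\nu\ra-\frac\theta2\la\psi^2,\nu_e\ra.
\end{equation}
If $Y=\emptyset$, we set $U$, the potentials and the costs equal to zero. The optimality conditions for \eqref{eq:J} give a plan $\pi$, carried by the tight pairs of $(\psi^c,\psi)$, with first marginal $\mu$. Its second marginal $\nu'$ satisfies
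\begin{equation}\label{eq:kkt}
\nu'=\nu-\theta\psi\nu_e
\end{equation}
where $|\psi|<\Lambda$, with $\le$ where $\psi=\Lambda$ and $\ge$ where $\psi=-\Lambda$.

Consider the event
\[
\mathcal E=\big\{|\mu(Q)-tN|+|\nu(Q)-tN|\le N^{1/2}L^{1/4},\ \nu_e(Q)\ge tN/3\big\}.
\]
A sink at which $\psi$ is not maximal receives mass, so the oscillation of $\psi$ is at most $dL^2$. If $|\psi|$ reached $\Lambda$, we would thus have $|\mu(Q)-\nu(Q)|\ge\theta dL^2\nu_e(Q)$. This is impossible on $\mathcal E$, even after adding a bounded number of points. Hence, on $\mathcal E$, \eqref{eq:kkt} holds everywhere and $\nu/2\le\nu'\le2\nu$. The complement of $\mathcal E$ has probability at most $Ce^{-\sqrt L/C}$, and the quantities that we estimate are polynomially bounded in $L,\#X,\#Y$. We therefore neglect it in expectations.

\begin{lemma}\label{lm:order}
Problem \eqref{eq:J} has a greatest maximizer, which we denote by $\psi$, and we put $\phi=\psi^c$. The function $\phi$ increases when source mass is added, and decreases when rigid sinks are added. Moreover, $\Phi(x)=U^x-U$ has the following properties.
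\begin{enumerate}
\item[(i)] The symmetric function $I(x,x')=\Phi^{x'}(x)-\Phi(x)$ is non-negative.
\item[(ii)] $\Phi(x)=\int_0^1\phi_s(x)\,ds$, where $\phi_s$ is the potential for $\mu+s\delta_x$. In particular, $\phi(x)\le\Phi(x)\le\phi^x(x)$.
\item[(iii)] Almost surely, $\nabla\Phi(x;X\setminus x)=2\sum_y\pi_{x,y}(x-y)$ for all $x\in X$.
\item[(iv)] $\int_Q\nabla g\cdot\nabla\Phi\ge-2d\int_Qg$ for every Lipschitz $g\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For any $\psi_1,\psi_2$ we have $(\psi_1\vee\psi_2)^c=\psi_1^c\wedge\psi_2^c$ and $(\psi_1\wedge\psi_2)^c\ge\psi_1^c\vee\psi_2^c$. Replacing two potentials by their maximum and minimum therefore does not decrease the sum of their values. So the maximizers form a compact lattice.

Let $\psi'$ be the greatest maximizer with more source mass. Testing that problem with $\psi\wedge\psi'$ and the original one with $\psi\vee\psi'$ shows that $\psi\vee\psi'$ maximizes $J$. Hence $\psi'\le\psi$. With more rigid sinks, exchange the two roles and keep $\psi'$ on the new sinks, to get $\psi'\ge\psi$. For (i), take maximizers for $\mu+\delta_x$ and $\mu+\delta_{x'}$. Use their minimum for $\mu+\delta_x+\delta_{x'}$ and their maximum for $\mu$. For (ii), the value for $\mu+s\delta_x$ is convex in $s$, with subgradient $\phi_s(x)$.

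By the minimax theorem,
\[
U^x=\min_{p}\Big\{\la c(x,\cdot),p\ra+\max_{|\xi|\le\Lambda}\big(J(\xi)-\la\xi,p\ra\big)\Big\},
\]
where $p$ runs over the probability measures on $Y$. The row of $x$ in the plan for $\mu+\delta_x$ is a minimizer. So $\Phi(x)-|x|^2$ is concave and $\nabla\Phi(x)=2(x-\bar y)$ almost everywhere, where $\bar y\in Q$ is the barycentre of that row. With the Mecke formula, this gives (iii). Property (iv) follows by integrating by parts along each coordinate line. The boundary terms are non-negative because $\bar y\in Q$.
\end{proof}

Let $D(x)$ be the largest distance from $x$ to a sink whose cell contains $x$. As in \cite{BJM}, a long displacement is felt on a whole ball.

\begin{lemma}\label{lm:point}
Let $x,z\in Q$, $r=|x-z|$, and $H=\MM\phi(z)$. Then
\[
|\phi(x)|+D(x)^2\le C(H+r^2),\qquad|\phi(x)-\phi(z)|\le C(\sqrt H\,r+r^2).
\]
\end{lemma}

\begin{proof}
Let $y$ realize $D=D(x)$. Then $\phi(w)\le\phi(x)-D^2+|w-y|^2$ on $Q$. Average this over $Q\cap B(y,s)\subset B(z,3s)$, with $s=(r+D)/2$. We get
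\[
D(x)^2\le2\phi(x)+CH+r^2.
\]
Since $|\phi(z)|\le H$, the case $x=z$ gives $D(z)^2\le CH$. Both claims now follow from $\phi(x)\le\phi(z)+2D(z)r+r^2$ and the same inequality with $x,z$ exchanged.
\end{proof}

For a random function $f$ and a random measure $\gamma$, put $\|f\|_{p,\gamma}^p=N^{-1}\E\la|f|^p,\gamma\ra$. We omit $\gamma$ when it is the Lebesgue measure on $Q$. Let $V=1+\|\phi\|_2$, which is finite. By Theorem \ref{th:GT} and scaling, there are couplings $\gamma_\mu,\gamma_\nu$ of $\mu,\nu$ with multiples of the Lebesgue measure, whose displacements $r$ satisfy $\|r\|_{10d,\gamma_\mu}+\|r\|_{10d,\gamma_\nu}\le C$. Integrate Lemma \ref{lm:point} against $\gamma_\mu$, and use $|\psi(y)|\le|\phi(x)|+D(x)^2$ on the support of $\pi$. This gives
\begin{equation}\label{eq:points}
\|\phi\|_{2,\mu}+\|\psi\|_{2,\nu}\le CV.
\end{equation}
The point of the next lemma is that all its exponents are less than one.

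\begin{lemma}\label{lm:sub}
We have $\|c\|_{5/2,\pi}\le CV^{3/5}$, $\|\nabla\Phi\|_5\le CV^{3/10}$, and $\|\Phi-\phi\|_2\le CV^{3/4}$.
\end{lemma}

\begin{proof}
Put $u=\phi$ on $X$ and $u=-\psi$ on $Y$. Then $u(x)-u(y)\le c(x,y)$, with equality on the support of $\pi$. For $F(s)=s|s|^{3/2}$, \eqref{eq:kkt} gives
\[
C^{-1}\la c^{5/2},\pi\ra\le\la F(u),\mu-\nu'\ra\le\la F(u),\mu-\nu\ra.
\]
Glue $\gamma_\mu$ and $\gamma_\nu$ into a coupling $\gamma$ of $\mu$ and $\kappa\nu$, where $\kappa=\mu(Q)/\nu(Q)$. On $\mathcal E$ we have $|\kappa-1|\Lambda\le CL^{9/4-d/2}\le C$. So the right side is at most
\[
C\int\big(|u(x)|^{3/2}+|u(y)|^{3/2}\big)(1+c)\,d\gamma.
\]
H\"older's inequality and \eqref{eq:points} give the first bound. The second follows from Lemma \ref{lm:order}(iii) and the Mecke formula.

For the third, let $F(s)=s|s|$. By Lemma \ref{lm:order}(ii) and the Mecke formula,
\[
t\,\E\int(\Phi-\phi)^2\le2t\,\E\int\big[F(\phi^x(x))-F(\phi(x))\big]dx=2\,\E\la F(\phi),\mu-t\,dx\ra.
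\]
Lemma \ref{lm:point} gives $|F(\phi(x))-F(\phi(z))|\le C(H^{3/2}r+r^4)$, which we integrate against $\gamma_\mu$. The difference of the total masses contributes at most $C\int|\phi|$ on $\mathcal E$. The right side is thus at most $CNV^{3/2}$.
\end{proof}

\begin{theorem}\label{th:bound}
For $d\ge5$, uniformly in $t\in[1/2,2]$ and in large $L$,
\[
\|\phi\|_2+\|\Phi\|_2+\|\phi\|_{2,\mu}+\|\psi\|_{2,\nu}+\|c\|_{5/2,\pi}\le C.
\]
\end{theorem}

\begin{proof}
It suffices to prove $V\le CV^{17/20}$. Let $p_s$ be the Neumann heat kernel of $Q$, and let $\Gamma=\int_1^\infty(p_s-N^{-1})\,ds$. The kernel of $\Gamma^2$ is $\int_2^\infty(s-2)(p_s-N^{-1})\,ds$. Reflections for $s\le L^2$, and the cosine expansion for $s\ge L^2$, give
\[
|p_s(x,x)-N^{-1}|\le Cs^{-d/2},\qquad|\nabla_x\nabla_{x'}p_s(x,x')|\le Cs^{-1-d/2}e^{-|x-x'|^2/Cs}.
\]
Let $\chi(x)=(1+|x|^2)^{1-d/2}$. Since $d\ge5$, we have $\chi\in L^2(\R^d)$ and
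\begin{equation}\label{eq:kernel}
\int\Gamma(z,x)^2dz\le C,\qquad\Big|\int\nabla_x\Gamma(z,x)\otimes\nabla_{x'}\Gamma(z,x')\,dz\Big|\le C\chi(x-x').
\end{equation}
For $f=\Gamma(z,\cdot)$, define
\begin{align*}
S(z)&=\sum_{x\in X}\nabla f(x)\cdot\nabla\Phi(x;X\setminus x)-t\int\nabla f\cdot\nabla\Phi,\\
\mathcal R(z)&=\int\big[f(y)-f(x)-\nabla f(x)\cdot(y-x)\big]\,d\pi.
\end{align*}
Let $\bar\Phi$ be the mean of $\Phi$ over $Q$. Since $-\Delta f=p_1(z,\cdot)-N^{-1}$, Lemma \ref{lm:order}(iii) yields
\begin{equation}\label{eq:lin}
t\,(P_1\Phi-\bar\Phi)=2\Gamma(\mu-\nu)+2\Gamma(\nu-\nu')+2\mathcal R-S.
\end{equation}
By \eqref{eq:kernel}, $\|\Gamma(\mu-\nu)\|_2\le C$.

\emph{The two middle terms.} We test them against a random $g$ with $\|g\|_2\le1$. Write $f=\Gamma g=P_1v$, where $v$ has mean zero and solves the Neumann problem $-\Delta v=g-\bar g$. The function $w=|\nabla^2v|+L^{-2}|v|$ satisfies $\|w\|_2\le C$. Put $G=\MM(P_1w)$. Then $|f|\le L^2G$, and the pointwise Taylor inequality of \cite{BH} gives
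\begin{align*}
|f(y)-f(x)-\nabla f(x)\cdot(y-x)|&\le C|x-y|^2\big(\MM\nabla^2f(x)+\MM\nabla^2f(y)\big)\\
&\le C|x-y|^2\big(G(x)+G(y)\big).
\end{align*}
The value $G(x)$ is controlled by averages of $w$ over balls of radius at least one, so $G(x)\le C(1+|x-z|)^d\MM w(z)$. Integrating against $\gamma_\mu$ and $\gamma_\nu$, we find $\|G\|_{5/3,\mu}+\|G\|_{5/3,\nu}\le C$. Hence
\[
\|\mathcal R\|_2\le CV^{3/5},\qquad\|\Gamma(\nu-\nu')\|_2\le C+C\theta L^2\|\psi\|_{5/2,\nu}\le CV^{4/5},
\]
where we used $|\psi|\le\Lambda^{1/5}|\psi|^{4/5}$ and $\theta L^2\Lambda^{1/5}\le C$.

\emph{The term $S$.} By \eqref{eq:iso}, \eqref{eq:kernel} and the symmetry of $I$,
\begin{equation}\label{eq:S}
\|S\|_2^2\le C\|\nabla\Phi\|_2^2+\frac CN\,\E\iint\chi(x-x')|\nabla_xI|^2\,dx\,dx'.
\end{equation}
Fix $x'$, and write $\chi$ for $\chi(\cdot-x')$. We have $|\nabla I|^2=|\nabla\Phi^{x'}|^2-|\nabla\Phi|^2-2\nabla I\cdot\nabla\Phi$. As $I\ge0$, we may apply Lemma \ref{lm:order}(iv) to $g=\chi I$ and obtain
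\[
\int\chi|\nabla I|^2\le\int\chi\big(|\nabla\Phi^{x'}|^2-|\nabla\Phi|^2+4dI\big)+2\int I\,|\nabla\chi||\nabla\Phi|.
\]
With $k(x)=(1+|x|)^{-d-1/3}$, we have $|\nabla\chi||\nabla\Phi|\le C\chi+Ck(\cdot-x')|\nabla\Phi|^{7/3}$. Setting $A=|\nabla\Phi|^2+C\Phi$, we arrive at
\[
\int\chi|\nabla I|^2\le\int\chi\,(A^{x'}-A)+C\int k(\cdot-x')\,I\,|\nabla\Phi|^{7/3}.
\]
We now integrate in $x'$. By the Mecke formula and $\chi\in L^2$,
\[
t\,\E\int\chi(x-x')(A^{x'}-A)(x)\,dx'=\E\big[A(x)\la\chi(x-\cdot),\mu-t\,dx'\ra\big]\le C\big(\E A(x)^2\big)^{1/2}.
\]
So the first term contributes at most $CV$ to \eqref{eq:S}. For the second, all the moments of $k*\mu$ are bounded, hence
\[
\frac1N\E\iint k\,I^{15/8}\le\frac CN\,\E\int|\Phi|^{15/8}(1+k*\mu)\le CV^{15/8}.
\]
By H\"older's inequality, it contributes at most $CV\|\nabla\Phi\|_5^{7/3}\le CV^{17/10}$. Thus $\|S\|_2\le CV^{17/20}$.

\emph{Conclusion.} Since $\|\Phi-P_1\Phi\|_2\le\|\nabla\Phi\|_2$, \eqref{eq:lin} and Lemma \ref{lm:sub} give $\|\phi-\bar\Phi\|_2\le CV^{17/20}$. For a tight pair $(x,y)$ and any $z$,
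\[
\psi(y)+\bar\Phi=c(x,y)-\big(\phi(x)-\phi(z)\big)-\big(\phi(z)-\bar\Phi\big).
\]
Gluing $\pi$ with $\gamma_\mu$, we get $\|\psi+\bar\Phi\|_{2,\nu}\le CV^{17/20}$. On $\mathcal E$ we have $\theta\la\psi,\nu_e\ra=\nu(Q)-\mu(Q)$, and so
\[
N\bar\Phi^2\le C\big(\nu(Q)-\mu(Q)\big)^2+C\la(\psi+\bar\Phi)^2,\nu\ra.
\]
Hence $\|\bar\Phi\|_2\le CV^{17/20}$, which completes the proof.
\end{proof}

We return to the exact problem. Let $e_L(t)=N^{-1}\E\,W_2^2\big(\mu,\frac{\mu(Q)}{\nu(Q)}\nu\big)$. For any random admissible pair $(f,g)$, in a cube of any size, duality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:weak}
Ne_L(t)\ge\E\big[\la f,\mu\ra+\la g,\nu\ra\big]-C\big(\E\la f^2,\mu\ra+\E\la g^2,\nu\ra\big)^{1/2}.
\end{equation}
Here we used that $\mathbf 1_{Y\ne\emptyset}(\mu(Q)-\nu(Q))^2/\nu(Q)$ and $\mathbf 1_{Y=\emptyset}\mu(Q)$ have bounded means.

\begin{corollary}\label{cor:limit}
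For $d\ge5$, the limit $\beta(\lambda)$ exists, is locally Lipschitz, and satisfies $\beta(1/\lambda)=\lambda^{2/d}\beta(\lambda)$. The three quantities
\[
e_L(t),\qquad N^{-1}\E\big[\la\phi,\mu\ra+\la\psi,\nu\ra\big],\qquad N^{-1}\E\,U
\]
converge to $e(t)=t^{1-2/d}\beta(\lambda/t)$, uniformly in $t\in[1/2,2]$.
\end{corollary}

\begin{proof}
By \eqref{eq:kkt} and Theorem \ref{th:bound}, the last two quantities differ from $N^{-1}\E\la c,\pi\ra$ by $O(\theta)$. The expected total variation distance between $\nu'$ and $\frac{\mu(Q)}{\nu(Q)}\nu$ is $O(\sqrt N)$. So $\pi$ can be corrected into an exact plan at an expected cost $O(L^2\sqrt N)=o(N)$. Together with \eqref{eq:weak}, this shows that the three quantities differ by $o(1)$.

Fix $\ell$, split $Q$ into cubes of side $L/\lfloor L/\ell\rfloor$, and apply \eqref{eq:weak} to $(\phi,\psi)$ in each of them. As $e_\ell$ is continuous in $\ell$, we obtain $e_\ell\ge\limsup_Le_L-C\ell^{-d/2}$. So $e_L(1)$ has a limit, which we call $\beta(\lambda)$. If $m/n\to\lambda$, monotonicity compares $\WW(n,m)$ with the Poisson problems of volumes $N=(1\pm\eps)n$, and gives $n^{2/d}\WW(n,m)\to\beta(\lambda)$. Conditioning on the numbers of points then gives the uniform convergence to $e(t)$. The symmetry of $\WW$ gives that of $\beta$. Finally, $\beta(\lambda)$ is non-increasing and $\lambda^{2/d}\beta(\lambda)$ is non-decreasing, so $\beta$ is locally Lipschitz.
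\end{proof}

\section{Structure of the potentials at rational and irrational ratios}

From now on, $z$ is a uniform point of $Q$, independent of everything else, and limits in probability refer to $L\to\infty$. We ignore the event that $z$ lies within a fixed distance of $\partial Q$. A set of $o(N)$ points misses $B(z,R)$ with probability tending to one.

\begin{lemma}\label{lm:tame}
With probability at least $1-CR^{-2}-o(1)$,
\begin{equation}\label{eq:tame}
D(x)\le\frac{R+|x-z|}{10}\qquad\text{for all }x\in Q.
\end{equation}
The same holds for the optimal potentials between $n\sim N$ uniform sources of mass one and $m\sim\lambda N$ uniform sinks of mass $n/m$.
\end{lemma}

\begin{proof}
In both cases $\E\la c,\pi\ra\le CN$. Glue $\gamma_\mu$ and $\pi$ into a measure on triples $(w,x',y')$, and let $g(w)$ be the conditional mean of $|w-x'|^2+|w-y'|^2$. Then $\E\int g\le CN$. Let $y$ realize $D=D(x)$. Tightness gives $(x-x')\cdot(y-y')\ge0$, so $x'$ and $y'$ cannot both lie within $D/4$ of $(x+y)/2$. Hence $g\ge D^2/64$ within distance $D/8$ of this midpoint. If \eqref{eq:tame} fails at $x$, this region lies in $B(z,11D)$, and so $\MM g(z)\ge R^2/C$. We conclude by the weak type inequality.
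\end{proof}

Under \eqref{eq:tame}, the cells, the tight edges and the differences of the potentials near $z$ are all bounded in terms of $R$.

We begin with a rational ratio $\lambda=b/a$, in lowest terms, and $t=1$. In this case $a$ sources weigh as much as $b$ sinks.

\begin{definition}
Given $R,\tau>0$, a \emph{block} $K$ is a set of $a$ sources and $b$ rigid sinks, of diameter at most $6R$. It is \emph{loose} if $\mathcal E$ holds and every source in $K$ has slack at least $\tau$ with every sink outside $K$.
\end{definition}

The sources of a loose block fill its sinks exactly. Since $a$ and $b$ are coprime, a loose block is a connected component of the support of $\pi$. In particular, loose blocks are disjoint.

\begin{theorem}\label{th:blocks}
Let $d\ge5$ and let $\lambda$ be rational. There are $R,\tau>0$ such that the expected number of loose blocks is at least $N/C$ for all large $L$.
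\end{theorem}

\begin{proof}
Choose $R\ge1$ so that \eqref{eq:tame} and $|\phi(z)|\le R^2$ hold with probability at least $3/4$, and take $z$ as the origin. We claim that, for some $\tau>0$, with probability at least $1/2$ there are also points $|x|\le R$ and $|y|\le2R$ such that
\begin{equation}\label{eq:margin}
c(x',y)-\phi(x')\ge c(x,y)-\phi(x)+4\tau\qquad\text{for all }x'\in X.
\end{equation}
By \eqref{eq:tame}, $|\nabla\phi(x)|\le(R+|x|)/5$. So \eqref{eq:margin} holds with margin $R^2$ when $|x'|\ge10R$, even for $|y|\le3R$. On $\bar B(0,10R)$, the function $\phi-\phi(0)$ belongs to the family $\mathcal F$ of the functions
\[
f=\min_{y\in Y_0}[c(\cdot,y)-\xi_y],\qquad\emptyset\ne Y_0\subset Y\cap B(0,12R),\quad|\xi_y|\le CR^2,
\]
with $|\nabla f|\le R/2$ on $B(0,R)$. This family is compact in the uniform norm.

Let $f\in\mathcal F$. By the gradient bound, $f$ is not a single paraboloid on $B(0,R)$, and two sinks $y_0,y_1\in\bar B(0,5R/4)$ have cells sharing a facet there. For $y=(y_0+y_1)/2$, the function $c(\cdot,y)-f$ is minimal exactly on the intersection of these two cells. By general position, this set contains at most one source $x_1$. Choose in it a point $x\in B(0,R)$ which is not a source. If $x_1$ exists, move $y$ slightly in the direction $x-x_1$. Then \eqref{eq:margin} holds for $f$ and the sources in $B(0,10R)$, with a positive margin. By compactness, the best margin has a positive infimum over $\mathcal F$. The law of this infimum does not depend on $L$, and the claim follows.

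Now add a set $K$ of $a$ sources in $B(x,r)$ and $b$ rigid sinks in $B(y,r)$. Take optimal potentials for the balanced problem inside $K$. They oscillate by $O(r)$, so we can normalize them to be $\phi(x)-2\tau+O(r)$ on the new sources and $c(x,y)-\phi(x)+2\tau+O(r)$ on the new sinks. Fix $r$ small. By \eqref{eq:margin}, together with $(\phi,\psi)$ they form an admissible pair. The new sources have slack at least $\tau$ with the old sinks.

The enlarged functional \eqref{eq:J} is at most the sum of the old one and that of $K$, and our pair attains the sum of the two maxima. Hence every maximizer of the enlarged problem restricts to a maximizer of the old one. The greatest maximizer therefore equals $\psi$ on $Y$, and dominates our choice on the new sinks. So $K$ is loose, provided the enlarged configuration lies in $\mathcal E$.

We have found, with probability at least $1/2-o(1)$, a set of volume $|B(0,r)|^{a+b}$ of such blocks $K\subset B(z,3R)$. Integrating in $z$ and applying the multivariate Mecke formula, we conclude.
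\end{proof}

For irrational ratios we will move a small branch of the optimal plan. The next lemma shows that it can reach every boundary point of the cell to which it is attached.

\begin{lemma}\label{lm:embed}
Consider an admissible pair on finitely many points in general position. Let the sink $y$ be tight with at least two sources, and let $w$ lie in the cells of $y$ and of another sink. Let $T$ be a finite rooted tree, whose vertices are alternately sources and sinks, and whose root is a source. Join the root to $y$.

For every $\eps>0$, the sources of $T$ can be placed in $B(w,\eps)$ and its sinks in $B(y,\eps)$ with the following property. If the potentials are extended so that the new edges are tight, then every other pair containing a new point has positive slack.
\end{lemma}

\begin{proof}
The midpoint of two sources tight with $y$ is interior to the cell of $y$, since otherwise there would be a tight $4$-cycle. For the same reason, each facet of the cell contains at most one source tight with $y$. So the convex hull of these sources meets each facet in at most one point. We can thus place the root arbitrarily near $w$, in the interior of the cell and outside this hull.

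We continue by induction. Suppose that a vertex $v$ has been placed, is tight only with its parent $p$, and is an extreme point of the set of the points tight with $p$. This is true for the root. Choose $e$ with $e\cdot(v-v')>0$ for all the other points $v'$ tight with $p$. Then $p+se$ is interior to the cell of $v$ for small $s>0$. Place the children of $v$ at distinct interior points of this cell, on a small sphere through $p$. Each child is tight only with $v$, and is extreme among the points tight with $v$. The hypothesis is preserved for the other vertices waiting for their children.
\end{proof}

\begin{theorem}\label{th:rigid}
Let $d\ge5$ and let $\lambda<1/2$ be irrational. Let $n\sim N$ and $m\sim\lambda N$ be coprime. Take $n$ sources of mass one and $m$ sinks of mass $n/m$, independent and uniform in $Q$, with optimal plan $\pi^*$ and optimal potentials $(\phi^*,\psi^*)$. Let $(\phi,\psi)$ be any random admissible pair, with slack $\sigma$, such that
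\[
\E\sum_y\psi(y)^2=O(N),\qquad\E\la\sigma,\pi^*\ra=o(N).
\]
Then, for every $R$, the oscillation of $\psi-\psi^*$ over the sinks in $B(z,R)$ tends to zero in probability.
\end{theorem}

\begin{proof}
Since $n$ and $m$ are coprime, the support of $\pi^*$ is a spanning tree $G$, which we regard as a tree on the labels of the points. Put $h=\phi^*-\phi$ on the sources and $h=\psi-\psi^*$ on the sinks. If $\sigma^*$ is the optimal slack, then
\begin{equation}\label{eq:h}
\sigma(x,y)=\sigma^*(x,y)+h(x)-h(y).
\end{equation}
All cells below refer to $\psi^*$.

\emph{Step 1: there are few possibilities for $h$.} Fix an integer $k$. As $\lambda$ is irrational, there is $\alpha>0$ such that, for large $L$, the source mass and the sink mass of any non-empty set of fewer than $k$ points differ by more than $2\alpha$. This is the local form of \eqref{eq:alpha}. Delete the edges of mass less than $\alpha$. More than half of the resulting components meet at most two deleted edges, and each of these has at least $k$ points. So at most $2(n+m)/k$ edges were deleted. Since $k$ is arbitrary,
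\begin{equation}\label{eq:edges}
\E\sum_{(x,y)\in G}\min\{\sigma(x,y),1\}=o(N).
\end{equation}
Fix $\delta>0$ and an even integer $q$. Colour the points by $\zeta_h=\lfloor h/\delta+\omega\rfloor\bmod q$, where $\omega$ is independent and uniform in $[0,1]$. By \eqref{eq:h} and \eqref{eq:edges}, the expected number of edges of $G$ whose ends have different colours is $o(N)$. A colouring of a tree is determined by one colour and its changes along the edges. Hence, with probability tending to one, $\zeta_h$ belongs to a family $\mathcal C$ of $e^{o(N)}$ colourings which depends only on $G$.

\emph{Step 2: many branches move independently.} Since $n/m>2$, every sink has degree at least three. Fix $M$. In a tree with $n+m$ vertices, at most $(n+m)/M$ vertices have three branches of size greater than $M$. So all but $(n+m)/M$ sinks $y$ have a branch of size at most $M$. For each of them choose one such branch $T_y$, as a function of $G$, and let $x_y$ be its root.

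Fix $\rho$, and select each sink by an independent fair coin. A selected sink $y$ with a branch $T_y$ is \emph{active} if
\begin{enumerate}
\item[(a)] $T_y\subset B(y,\rho)$, and $B(y,30\rho)\subset Q$;
\item[(b)] for every unit vector $e$, some edge of $G$ has both ends in $B(y+5\rho e,\rho)$;
\item[(c)] no other selected sink lies in $B(y,30\rho)$.
\end{enumerate}
Let $\mathcal G$ be generated by $G$, the selected and the active labels, and the positions of all the points outside the active branches. It determines the optimal potentials at these points, up to a constant. For fixed $G$, moving the active branches inside their balls $B(y,\rho)$ does not change the active set. The tree $G$ remains optimal exactly when the potentials that it defines remain admissible.

For a point of an active branch $T_y$, it suffices to check admissibility inside $B(y,10\rho)$. Indeed, let $x\in T_y$ be a source and $y''\notin B(y,10\rho)$ a sink. If $(x',y')$ is the edge given by (b) in the direction of $y''$, then
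\[
\sigma^*(x,y'')=\sigma^*(x,y')+\sigma^*(x',y'')+2(x'-x)\cdot(y''-y'),
\]
and the last term is positive. The same holds with sources and sinks exchanged. We apply this first to distant points outside the active branches, and then to points in the other active branches. Consequently, given $\mathcal G$, the active branches are independent, and each is uniform on its set of admissible positions in its ball.

For a colouring $\zeta$ and an active sink $y$, let $\iota_y(\zeta)$ be the indicator that some sink $y'\in B(y,10\rho)\setminus T_y$ satisfies
\[
\sigma^*(x_y,y')<\delta,\qquad\zeta(y')-\zeta(y)\in\{3,\dots,q/2\}\pmod q.
\]
Let $\bar\iota_y(\zeta)=\E[\iota_y(\zeta)\mid\mathcal G]$. Hoeffding's inequality and a union bound over $\mathcal C$ give
\begin{equation}\label{eq:hoeff}
\E\sum_{y\text{ active}}\bar\iota_y(\zeta_h)\le\E\sum_{y\text{ active}}\iota_y(\zeta_h)+o(N).
\end{equation}

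Call $y$ \emph{rough} if $h$ oscillates by at least $(q/2-1)\delta$ over the sinks in $B(y,10\rho)$. By Lemma \ref{lm:tame} and the bound on $\psi$, the expected number of rough sinks is at most $\eps_qN+o(N)$, where $\eps_q\to0$ as $q\to\infty$. If $y$ is not rough and $\iota_y(\zeta_h)=1$, then $h(y')>h(y)+2\delta$. By \eqref{eq:h} and $\sigma(x_y,y')\ge0$, this forces $\sigma(x_y,y)>\delta$. So, by \eqref{eq:edges}, the right side of \eqref{eq:hoeff} is at most $\eps_qN+o(N)$.

\emph{Step 3: a jump of $h$ would be detected.} Call a sink $y$ \emph{regular} if it has a branch $T_y$, satisfies (a) and (b), its cell lies in $B(y,\rho/2)$, and the optimal potentials, normalized by $\psi^*(y)=0$, are bounded by $A$ at the points of $B(y,10\rho)$. Fix $R'$. By Lemma \ref{lm:tame}, if we choose $M$, then $\rho$, then $A$ large, all the sinks in $B(z,R')$ are regular with probability as close to one as we wish.

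Call $y$ \emph{low} if its cell meets the cell of a sink $y'\in B(y,10\rho)\setminus T_y$ with $h(y')\ge h(y)+4\delta$. Let $y$ be regular and low. Apply Lemma \ref{lm:embed} to the points of $B(y,10\rho)\setminus T_y$. The positions of $T_y$ in $B(y,\rho)$ for which all the new slacks off the tree are positive, and $\sigma^*(x_y,y')<\delta$, form a non-empty open set. Its volume is lower semicontinuous in the potentials.

For given points in $B(y,10\rho)$, there are finitely many choices of $T_y$ and $y'$. The admissible potentials bounded by $A$, for which $y$ is tight with two sources outside $T_y$ and the two cells meet in $\bar B(y,\rho/2)$, form a compact set. So this volume has a positive lower bound that depends only on these points and on $\delta,M,\rho,A$. It follows that
\[
\bar\iota_y(\zeta_h)\ge p_y>0\qquad\text{if $y$ is active, regular, low and not rough.}
\]
Here $p_y$ is a function of the configuration in $B(y,10\rho)$, centred at $y$, which does not depend on $q$ or $L$. The law of this configuration converges in total variation to a Poisson law, so $1/p_y$ is bounded in probability. Given the points and $h$, a regular sink is active with probability $2^{-j}$, where $j$ is the number of sinks in $B(y,30\rho)$. Letting $L\to\infty$ and then $q\to\infty$ in \eqref{eq:hoeff}, we find that the expected number of regular low sinks is $o(N)$.

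By \eqref{eq:edges}, the oscillation of $h$ on $T_y\cup\{y\}$ tends to zero in probability for the regular sinks in $B(z,R')$. Hence, with probability tending to one, $|h(y)-h(y')|\le4\delta$ for all the sinks in $B(z,R')$ whose cells meet. Two sinks in $B(z,R)$ are linked by the cells met along a segment that joins their cells. By Lemma \ref{lm:tame}, the number of these cells and the distance of their sinks from $z$ are bounded in probability. Since $R'$ and $\delta$ are arbitrary, the theorem follows.
\end{proof}

\section{Corners and Differentiability of the Limit Cost}

At a rational ratio, shifting the potentials of a loose block does not change the dual value. After a change of order $\eps$ in the ratio, the same shift gains an amount of order $\eps$. The main task is to pass to the new ratio while losing only $o(\eps)$.

\begin{theorem}\label{th:corner}
Let $d\ge5$. For every rational $\lambda>0$,
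\[
\liminf_{\eps\downarrow0}\frac{\beta(\lambda+\eps)+\beta(\lambda-\eps)-2\beta(\lambda)}{\eps}>0.
\]
In particular, $\beta$ is not differentiable at $\lambda$.
\end{theorem}

\begin{proof}
As $\beta$ is locally Lipschitz, $e(1+\eps)+e(1-\eps)=\beta(\lambda+\lambda\eps)+\beta(\lambda-\lambda\eps)+O(\eps^2)$. So it suffices to prove the statement for $e$ at $t=1$. Below, $\nu,\phi,\psi$ refer to $t=1$, and $\lambda=b/a$.

\emph{Smoothing.} Let $X^{(s)}$ be obtained from $X$ by keeping each source with probability $e^{-s}$ and adding an independent Poisson process of intensity $1-e^{-s}$. The operators $T_sF=\E[F(X^{(s)},Y)\mid X,Y]$ form a symmetric Markov semigroup. The functions $\varrho_L(s)=\|T_{s/2}\psi\|_{2,\nu}^2$ are non-increasing and, by Theorem \ref{th:bound}, uniformly bounded. By Helly's theorem, they converge pointwise to a function $\varrho$ along a sequence of values of $L$, to which we restrict.

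Let $\eta=\eps^2$. The pair $(T_\eta\phi,T_\eta\psi)$ is admissible on $Q\times Y$. By symmetry of the resampling,
\[
\E\la T_\eta\phi,\mu\ra=e^{-\eta}\,\E\la\phi,\mu\ra+(1-e^{-\eta})\,\E\int\phi.
\]
So the expected dual value of this pair is at least $N(e(1)-C\eta)-o(N)$. By Jensen's inequality and the same identity for $\phi^2$, it retains the mean square bounds of Theorem \ref{th:bound}.

Let $X_0,X_1,X_2$ be independent Poisson processes of intensities $1-\eps,\eps,\eps$. For $i=1,2$, let $(\phi_i,\psi_i)$ be the smoothed pair evaluated on $X_0\cup X_i$, and let $\sigma_i$ be its slack. If $e^{-s}=1-\eps$, then
\begin{equation}\label{eq:stable}
\lim_L\|\psi_1-\psi_2\|_{2,\nu}^2=2\varrho(2\eta)-2\varrho(2\eta+s).
\end{equation}
This tends to zero with $\eps$, because $\varrho$ has a right limit at zero.

\emph{Changing the ratio.} We use $(\phi_1\vee\phi_2,\psi_1\wedge\psi_2)$ for the sources $X_0\cup X_1\cup X_2$ and the target $(1+\eps)\nu$. We use $(\phi_1\wedge\phi_2,\psi_1\vee\psi_2)$ for the sources $X_0$ and the target $(1-\eps)\nu$. Both pairs have slack at least $\sigma_1\wedge\sigma_2$. The sum of their dual values is at least
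\begin{equation}\label{eq:exchange}
\sum_{i=1,2}\Big(\sum_{x\in X_0\cup X_i}\phi_i(x)+\la\psi_i,\nu\ra\Big)-\eps\la|\psi_1-\psi_2|,\nu\ra.
\end{equation}

\emph{Shifting the blocks.} For a block $K$ of $(X_0,Y)$, let $p_i(K)$ be the probability, given $X_0\cup X_i$ and $Y$, that $K$ survives the resampling at time $\eta$ and is loose afterwards. Since loose blocks are disjoint, $\sum_{K\ni v}p_i(K)\le1$ for every point $v$, and
\[
\sigma_i(x,y)\ge\tau\sum_{K\ni x,\ K\not\ni y}p_i(K)\qquad(x\in X_0,\ y\in Y).
\]
In the pair used for $X_0$, for every $K$, raise the potential of the sources of $K$ and lower that of its sinks by $\tau p_1(K)p_2(K)$. The pair remains admissible, and each potential changes by at most $\tau$. The sinks of a block now weigh $(1-\eps)a$, so the dual value increases by $\eps a\tau\sum_Kp_1(K)p_2(K)$.

Given $(X_0,Y)$, the variables $p_1(K)$ and $p_2(K)$ are independent, with the same mean $p(K)$. Theorem \ref{th:blocks} gives $\E\sum_Kp(K)\ge(e^{-\eta}(1-\eps))^aN/C$, while the expected number of blocks is at most $CN$. By the Cauchy--Schwarz inequality, $\E\sum_Kp(K)^2\ge N/C$. Combining this with \eqref{eq:weak}, \eqref{eq:stable} and \eqref{eq:exchange}, and letting $L\to\infty$, we obtain
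\[
e(1+\eps)+e(1-\eps)\ge2e(1)+\eps/C-C\eps^2-o(\eps).\qedhere
\]
\end{proof}

At an irrational ratio, the derivative of the cost involves $\Phi$. By Lemma \ref{lm:order}(ii), we must control the potentials in the presence of one source of fractional mass, and Theorem \ref{th:rigid} says nothing about this situation. However, irrationality allows us to imitate a fractional source by finitely many ordinary sources and sinks. The following lemma compares the two.

\begin{lemma}\label{lm:balance}
Enlarge $(X,Y)$ in two ways, by adding sources of any mass and rigid sinks. Let $(\phi,\psi,\pi)$ and $(\hat\phi,\hat\psi,\hat\pi)$ be the two solutions, and assume $|\psi|,|\hat\psi|<\Lambda$. Suppose that the added source mass minus the added sink mass is strictly larger for the second. Then at least one of the following holds:
\begin{enumerate}
\item[(A)] $\hat\pi$ joins an added source to a sink $y'\in Y$ with $\hat\psi(y')<\psi(y')$;
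\item[(B)] $\pi$ joins a source $x'\in X$ with $\hat\phi(x')>\phi(x')$ to an added sink.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X'=\{x\in X:\hat\phi>\phi\}$ and $Y'=\{y\in Y:\hat\psi<\psi\}$. By \eqref{eq:kkt}, $\hat\nu'\le\nu'$ on $Y\setminus Y'$. Since $\hat\nu'(Y)>\nu'(Y)$, we get $\hat\nu'(Y')>\nu'(Y')$. By tightness, a source of $X$ which supplies $Y'$ under $\hat\pi$ lies in $X'$, and a sink of $Y$ which is supplied by $X'$ under $\pi$ lies in $Y'$. If (A) and (B) both fail, then $\hat\nu'(Y')\le\#X'\le\nu'(Y')$, a contradiction.
\end{proof}

\begin{theorem}\label{th:smooth}
Let $d\ge5$. The function $\beta$ is differentiable at every irrational $\lambda>0$ outside $[1/2,2]$.
\end{theorem}

\begin{proof}
By the symmetry of $\beta$, we may assume $\lambda<1/2$. We show that $e$ is differentiable at $1$. The function $t\mapsto N^{-1}\E\,U$ is Lipschitz. Differentiating the Poisson law in the intensity, and applying the envelope theorem to the mass of the sinks, we see that its derivative is almost everywhere $g_L(t)+O(\theta)$, where
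\[
g_L(t)=\E\,\Phi(z)+\frac1{\lambda N}\,\E\sum_{y\in Y}\psi(y).
\]
It suffices to prove that $g_L(t_1)-g_L(t_2)\to0$ whenever $L\to\infty$ and $t_1,t_2\to1$. Indeed, by Corollary \ref{cor:limit}, the difference quotients of $e$ at $1$ then satisfy the Cauchy criterion.

Build the two problems from the same sinks and from initial segments of one sequence of uniform sources. We mark them by the superscripts $1$ and $2$, and we set $k=\phi^1(z)-\phi^2(z)$.

\emph{Step 1: the potentials differ locally by a constant.} Let $n=\lfloor\min(t_1,t_2)N-N^{3/4}\rfloor$, and let $m$ be the largest prime below $\lambda N-N^{3/4}$. Then $m\sim\lambda N$, and $n,m$ are coprime for large $L$ because $1/\lambda$ is not an integer. Outside a negligible event, both problems contain the first $n$ sources and the first $m$ sinks, and $o(N)$ further points. By Theorem \ref{th:bound} and Corollary \ref{cor:limit}, the restrictions of both pairs to these $n+m$ points satisfy the hypotheses of Theorem \ref{th:rigid}. With Lemma \ref{lm:tame}, this gives, for every $R$,
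\begin{equation}\label{eq:const}
\max_{Y\cap B(z,R)}|\psi^1-\psi^2+k|+\sup_{B(z,R)}|\phi^1-\phi^2-k|\to0\quad\text{in probability}.
\end{equation}
Sum over the sinks in $B(z,R)$, divide by $\lambda|B(z,R)|$, take expectations, and let $R\to\infty$ after $L$. The mean square bounds give uniform integrability, and we get $(\lambda N)^{-1}\E\sum_y(\psi^1-\psi^2)(y)+\E\,k\to0$. It remains to show that
\begin{equation}\label{eq:goal}
\Phi^1(z)-\Phi^2(z)-k\to0\quad\text{in probability}.
\end{equation}

\emph{Step 2: adding points does not change the constant.} Fix $\rho$ and positive integers $i,j$. Add to both problems the same set $K$ of $j$ sources and $i$ rigid sinks, independent and uniform in $B(z,\rho)$. Denote the new potentials by $\phi_K^1,\phi_K^2$. We claim that
\begin{equation}\label{eq:constK}
\sup_{B(z,\rho)}|\phi_K^1-\phi_K^2-k|\to0\quad\text{in probability}.
\end{equation}
By the Mecke formula, adding $K$ multiplies the law of the configuration by a density which is bounded in $L^2$. So \eqref{eq:const} persists, with some constant $k_K$ in place of $k$.

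Consider either of the two problems. Let $\phi_+$ and $\phi_-$ be the potentials obtained by adding only the sources of $K$, or only its sinks. By Lemma \ref{lm:order}, $|\phi_K-\phi|\le\phi_+-\phi_-$. For fixed $z$ and $w$,
\[
\E[\phi_+(w)-\phi_-(w)]=\E\big[\phi(w)(Z_z^+-Z_z^-)\big].
\]
Here the densities $Z_z^\pm$ have mean one and bounded variance, and depend only on the points in $B(z,\rho)$. The average of $Z_z^+-Z_z^-$ over $z\in B(w,R)$ thus has variance $O(R^{-d})$. By Theorem \ref{th:bound} and Fubini's theorem, the mean of $|\phi_K-\phi|$ over $B(z,R)$ has expectation $O(R^{-d/2})+o(1)$. Letting $R\to\infty$ after $L$ gives $k_K-k\to0$ in probability, and \eqref{eq:constK} follows.

\emph{Step 3: fractional sources.} Let $(\phi_s,\psi_s)$ be the potentials after adding $s\delta_z$. Fix $0<s'<s''<1$. Since $\lambda$ is irrational, we can choose $i,j$ with $s'<j-i/\lambda<s''$. For large $L$, the net mass of $K$ lies in $(s',s'')$ in both problems.

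We have $\phi_0\le\phi_s\le\phi_1$. Theorem \ref{th:bound} and Lemma \ref{lm:tame}, with the Mecke formula in the case of $\phi_1$, show that
\[
|\phi_s(x)|\le A+|x-z|^2/4\qquad(x\in Q,\ 0\le s\le1),
\]
where $A$ is bounded in probability. We work on the event that $A$ is below a fixed level in both problems. The constants in $O(r)$ will depend on this level, but not on $r$. The functions $\phi_s$ and $y\mapsto\inf_{x\in Q}[c(x,y)-\phi_s(x)]$ are semiconcave and locally bounded, hence uniformly Lipschitz on each fixed ball around $z$. In particular, for a fixed $\rho>1$, the sinks tight with $z$ lie in $B(z,\rho-1)$.

Let $y$ be tight with $z$ for $(\phi^1_{s''},\psi^1_{s''})$, and fix $r\in(0,1)$. With conditional probability $(r/\rho)^{d(i+j)}$, the sources of $K$ lie in $B(z,r)$ and its sinks in $B(y,r)$. So \eqref{eq:constK} still holds after we condition on this event.

In the second problem, compare $s'\delta_z$ with $K$. Alternative (A) of Lemma \ref{lm:balance} must hold. It gives a source $x\in K$ with
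\begin{equation}\label{eq:low}
\phi_K^2(x)>\phi^2_{s'}(x)\ge\phi^2_{s'}(z)-O(r).
\end{equation}
In the first problem, compare $K$ with $s''\delta_z$. In case (A), some sink $y'$ tight with $z$ has $\psi_K^1(y')>\psi^1_{s''}(y')$. In case (B), some source $x'$ and some sink $y'\in K$ satisfy
\[
\psi_K^1(y')=c(x',y')-\phi_K^1(x')>c(x',y')-\phi^1_{s''}(x')\ge\psi^1_{s''}(y)-O(r).
\]
In both cases,
\begin{equation}\label{eq:up}
\phi_K^1(x)\le c(x,y')-\psi_K^1(y')\le\phi^1_{s''}(z)+O(r).
\end{equation}
Since $r$ is arbitrary, \eqref{eq:constK}, \eqref{eq:low} and \eqref{eq:up} show that
\[
\big(\phi^2_{s'}(z)+k-\phi^1_{s''}(z)\big)_+\to0\quad\text{in probability, for all }0<s'<s''<1.
\]
The functions $s\mapsto\phi_s(z)$ are monotone and bounded in probability. Approximating the integral in Lemma \ref{lm:order}(ii) by Riemann sums, we get $(\Phi^2(z)+k-\Phi^1(z))_+\to0$ in probability. Exchanging the two problems gives \eqref{eq:goal}.
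\end{proof}

\begin{corollary}
Let $d\ge5$ and $\lambda\in(0,1/2]\cup[2,\infty)$. Then $\beta$ is differentiable at $\lambda$ if and only if $\lambda$ is irrational.
\end{corollary}

\begin{remark}
Split $2n$ uniform points into two samples of sizes about $(1-\eps)n$ and $(1+\eps)n$. The limit cost is even in $\eps$. For $d\ge5$, Theorem \ref{th:corner} at $\lambda=1$ shows that it exceeds the cost of the equal split by at least $|\eps|/C$, for small $\eps$. In the plane, the corresponding excess is of order $\eps^2$.
\end{remark}

\begin{remark}
The restriction on $\lambda$ in Theorem \ref{th:smooth} enters only through Theorem \ref{th:rigid}, where it gives every sink three neighbours, and hence gives most sinks a small branch. On $(1/2,2)$ we have proved that $\beta$ has a corner at every rational and, being Lipschitz, is differentiable almost everywhere. We expect, but have not proved, that it is differentiable at every irrational there too.
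\end{remark}

\end{document}
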